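\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage{fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Up}{{\rm Up}}
\newcommand{\opt}{{\rm opt}}
\SetKwRepeat{Do}{do}{while}

\title{Deleting Agents in the Super-Stable Matching Problem:\\
Interval Orders and Approximability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A bipartite instance without a super-stable matching can be repaired by
deleting agents. For preferences with ties, Kamiyama showed that a smallest
repair can be found in polynomial time if only hospitals may be deleted, and
that the problem is NP-complete if doctors and hospitals each have a deletion
budget. We strengthen both results.
First, the one-sided problem remains polynomial when doctors have interval
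orders and hospitals have arbitrary partial orders, and it is NP-complete for
every hereditary class of doctors' orders that contains a non-interval order.
Second, when all preferences are interval orders, we give an
$O(\sqrt{m})$-approximation for the total number of agents deleted on both
sides, and an algorithm that exceeds two separate budgets by a factor of at
most $3(mn)^{1/3}$. Here $n$ and $m$ are the numbers of agents and acceptable
pairs. Third, unless ${\rm P}={\rm NP}$, the two separate budgets cannot be
approximated within factors $n^{\xi}$ and $n^{\eta}$ for any constants
$\xi,\eta\ge0$ with $\xi+\eta<1$. This holds even if all lists have length at
most three and only doctors have ties.
\end{abstract}

\section{Introduction}

This paper is about the stable matching problem of Gale and
Shapley~\cite{GaleS62} in the case where doctors and hospitals cannot compare
all of their possible partners. A matching is super-stable if it is stable
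however the missing comparisons are filled in. Such a matching need not exist.
Its existence can be decided in polynomial time for preferences with ties, and
more generally for partial orders~\cite{Irving94,Manlove99}
(see also~\cite{CsehJ}).

Kamiyama~\cite{Kamiyama24} asked how many agents must be deleted before a
super-stable matching exists. For preferences with ties, he gave a
polynomial-time algorithm for deleting hospitals only, and he proved
NP-completeness when each side has its own budget. Earlier, Menon and
Larson~\cite{MenonL} gave a $2$-approximation for the total number of deleted
agents in a special case: lists are complete, and ties occur on one side only,
at the ends of the lists. Related questions have been studied for deleting
agents in roommates problems~\cite{BercziCK} and for raising capacities under
strong stability~\cite{RanjanNN}. We ask how far the one-sided theorem
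of~\cite{Kamiyama24} extends, and how well the two-sided problem can be
approximated.

We obtain three results. The first is an exact boundary for the one-sided
problem (see Section~\ref{section:one_side}). The problem is polynomial if the
doctors have interval orders, whatever partial orders the hospitals have.
Interval orders include rankings with ties, and they arise when the value of
each partner is known only up to an interval. For every hereditary class of
doctors' orders that contains any other order, the problem is NP-complete.

The second is an approximation algorithm for deleting agents on both sides when
all preferences are interval orders (see Section~\ref{section:algorithm}).
Let $n$ be the number of agents and $m$ the number of acceptable pairs. If
$\opt$ deletions suffice, the algorithm deletes at most
$\opt+\sqrt{8m\cdot\opt}$ agents. Consequently, two separate budgets that admit
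a solution can be met up to a factor of $3(mn)^{1/3}$. We know of no earlier
non-trivial guarantee for general ties.

The third replaces the NP-completeness result of~\cite{Kamiyama24} by a
polynomial gap (see Section~\ref{section:hardness}). For constants
$\xi,\eta\ge0$ with $\xi+\eta<1$, it is NP-hard to meet the doctors' budget up
to a factor $n^{\xi}$ and the hospitals' budget up to a factor $n^{\eta}$.
The constant $1$ is best possible, because one can always delete a whole side.
The hard instances have ordinary ties and lists of length at most three. For
such lists, the best common factor for the two budgets therefore lies between
$n^{1/2-\varepsilon}$ and $O(n^{2/3})$, unless ${\rm P}={\rm NP}$. We also show
that the problem with ties is W[P]-complete when parameterized by the doctors'
budget. These lower bounds concern separate budgets. We do not prove a
polynomial lower bound for approximating the total number of deletions.

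\section{Preliminaries}

We write $[z]:=\{1,\dots,z\}$. An instance consists of a finite simple
bipartite graph $G=(V,E)$ with sides $D$ (\emph{doctors}) and $H$
(\emph{hospitals}), together with a strict partial order $\succ_v$ on the edges
at each vertex $v$. Let $n:=|V|$ and $m:=|E|$. For $F\subseteq E$, let $F(v)$ be
the set of edges of $F$ at $v$. For $e\in E(v)$, let
\[
\Up_v(e):=\{f\in E(v)\mid f\succ_v e\}.
\]
Let $X\subseteq V$, and let $\mu$ be a matching in $G-X$. An edge
$e=(d,h)\notin\mu$ of $G-X$ \emph{blocks} $\mu$ if $\mu$ contains no edge of
$\Up_d(e)\cup\Up_h(e)$. If no edge blocks $\mu$, then $\mu$ is
\emph{super-stable}. We call $X$ \emph{feasible} if $G-X$ has a super-stable
matching. The model of~\cite{Kamiyama24} is the case where every $\succ_v$ is a
\emph{ranking with ties}, i.e., incomparability is transitive. We study the two
problems posed there.
\begin{description}
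\item[Problem~1.] Given $q$, decide whether some feasible $X\subseteq H$ has
$|X|\le q$.
\item[Problem~2.] Given $q_1$ and $q_2$, decide whether some feasible
$X\subseteq V$ has $|X\cap D|\le q_1$ and $|X\cap H|\le q_2$.
\end{description}
The budgets are non-negative integers. An
\emph{$(\alpha,\beta)$-approximation} for Problem~2 is a polynomial-time
algorithm that, on every yes-instance, outputs a feasible $X$ with
$|X\cap D|\le\alpha q_1$ and $|X\cap H|\le\beta q_2$.

The order $\mathbf{2}+\mathbf{2}$ has four elements and exactly two
comparisons, $e_1\succ e_2$ and $f_1\succ f_2$. An \emph{interval order} is a
partial order with no induced copy of
$\mathbf{2}+\mathbf{2}$~\cite{Fishburn70}. Every ranking with ties is an
interval order. We use the following standard property.

\begin{lemma}\label{lemma:canonical}
If $\succ_v$ is an interval order, then we can find in polynomial time a linear
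ordering of $E(v)$ in which every set $\Up_v(e)$ is an initial segment.
\end{lemma}
\begin{proof}
If $e_1\in\Up_v(e_2)\setminus\Up_v(f_2)$ and
$f_1\in\Up_v(f_2)\setminus\Up_v(e_2)$, then by transitivity these four edges
are distinct and induce $\mathbf{2}+\mathbf{2}$. Hence the sets $\Up_v(e)$ form
a chain under inclusion. List the edges in the order in which they enter this
chain, and put the remaining edges last.
\end{proof}

We fix such an ordering and call it \emph{canonical}. Since
$e\notin\Up_v(e)$, all edges of $\Up_v(e)$ precede $e$.

\section{Deleting Agents on One Side}
\label{section:one_side}

In this section we determine the classes of doctors' preferences for which
Problem~1 is tractable. Suppose first that every doctor has an interval order.
Algorithm~\ref{alg:proposal} is the proposal procedure
of~\cite{Irving94,Manlove99}. As in~\cite{Kamiyama24}, we delete the hospitals
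that receive a proposal but end up unmatched. With partial orders, however, it
matters which of her surviving proposals a doctor keeps.

\begin{algorithm}[h]
Set $R_0:=\emptyset$ and $t:=0$.\\
\Do{$R_t\neq R_{t-1}$}
{
  Increase $t$ by one.\\
  $P_t:=\{e=(d,h)\in E\mid \Up_d(e)\subseteq R_{t-1}\}$.\\
  $R_t:=\{e=(d,h)\in P_t\mid e\not\succ_h f\mbox{ for some }
  f\in P_t(h)\setminus\{e\}\}$.
}
Return $P:=P_t$ and $R:=R_t$.
\caption{Proposed edges $P$ and rejected edges $R$}
\label{alg:proposal}
\end{algorithm}

Both rules are monotone, so the sets $R_t$ increase and there are at most $m+1$
iterations. For each doctor $d$ with $E(d)\not\subseteq R$, take the first edge
of $E(d)\setminus R$ in her canonical ordering. Let $\mu$ be the set of these
edges. Let $H_P$ be the set of hospitals $h$ with $P(h)\neq\emptyset$, and let
$S$ be the set of hospitals in $H_P$ not covered by $\mu$.

\begin{lemma}\label{lemma:upper}
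The set $\mu$ is a super-stable matching in $G-S$, and $|S|=|H_P|-|\mu|$.
\end{lemma}
\begin{proof}
If $e=(d,h)\in\mu$, then every edge of $\Up_d(e)$ precedes $e$ and so lies in
$R$. Thus $\mu\subseteq P\setminus R$. A hospital $h$ prefers an edge of
$P(h)\setminus R$ to every other edge of $P(h)$, so it has at most one such
edge. Hence $\mu$ is a matching in $G-S$, and $|S|=|H_P|-|\mu|$.

Let $e=(d,h)\notin\mu$ with $h\notin S$. If $e\in P$, then $h$ is covered by
$\mu$ and prefers its edge in $\mu$ to $e$. If $e\notin P$, then the initial
segment $\Up_d(e)$ contains an edge outside $R$. It therefore contains the
first such edge, which is in $\mu$. In neither case does $e$ block $\mu$.
\end{proof}

\begin{lemma}\label{lemma:lower}
Every feasible set $X\subseteq H$ satisfies $|X|\ge|S|$.
\end{lemma}
\begin{proof}
Let $\sigma$ be a super-stable matching in $G-X$. We show by induction that
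$\sigma\cap R_t=\emptyset$. Suppose that $\sigma\cap R_{t-1}=\emptyset$ and
$e=(d,h)\in\sigma\cap R_t$. Take $f=(d',h)\in P_t\setminus\{e\}$ with
$e\not\succ_h f$. Then $f$ is an edge of $G-X$ outside $\sigma$, and $\sigma$
misses both $\Up_h(f)$ and $\Up_{d'}(f)\subseteq R_{t-1}$. So $f$ blocks
$\sigma$, a contradiction.

Thus $\sigma\cap R=\emptyset$. Every doctor covered by $\sigma$ is therefore
covered by $\mu$, and $|\sigma|\le|\mu|$. Moreover, $\sigma$ covers every
$h\in H_P\setminus X$, since otherwise any edge of $P(h)$ would block it. Hence
$|H_P|-|X|\le|\sigma|\le|\mu|=|H_P|-|S|$.
\end{proof}

The next lemma shows that the assumption on the doctors cannot be dropped.

\begin{lemma}\label{lemma:two_plus_two}
Problem~1 is NP-complete even if each doctor has a single edge or has the order
$\mathbf{2}+\mathbf{2}$, and each hospital is indifferent among all its edges.
\end{lemma}
\begin{proof}
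A set $X$ and a matching form a certificate, so the problem is in NP. We reduce
from {\sc Vertex Cover}. Let $(N,L)$ be a graph and $k$ an integer. For each
$u\in N$, create a hospital $b_u$ and a doctor $p_u$ adjacent only to $b_u$.
For each $\ell=\{u,v\}\in L$, create hospitals $a_{\ell,u},a_{\ell,v}$ and a
doctor $d_\ell$ adjacent to $a_{\ell,u},a_{\ell,v},b_u,b_v$. She prefers
$a_{\ell,u}$ to $b_u$ and $a_{\ell,v}$ to $b_v$, and makes no other comparison.
Let $q:=|L|+k$.

Let $C$ be a vertex cover with $|C|\le k$. Delete $b_u$ for $u\in C$, and match
$p_u$ to $b_u$ for $u\notin C$. Write each edge as $\ell=\{u,v\}$ with
$u\in C$, delete $a_{\ell,u}$, and match $d_\ell$ to $a_{\ell,v}$. Every
remaining unmatched edge has the form $(d_\ell,b_v)$, and it does not block.
At most $q$ hospitals were deleted.

Conversely, let $\sigma$ be super-stable in $G-X$, where $X\subseteq H$ and
$|X|\le q$. An edge of $G-X$ that is maximal for both its ends belongs to
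$\sigma$. Hence, for each $\ell=\{u,v\}$, the set $X$ contains $a_{\ell,u}$ or
$a_{\ell,v}$. If $b_u\notin X$, then $(p_u,b_u)\in\sigma$ for the same reason.
Since $(d_\ell,b_u)$ does not block, we then have
$(d_\ell,a_{\ell,u})\in\sigma$. This cannot hold at both ends of $\ell$. So
$\{u\mid b_u\in X\}$ is a vertex cover, and its size is at most $q-|L|=k$.
\end{proof}

A class of finite partial orders is \emph{hereditary} if it is closed under
isomorphism and under taking induced suborders.

\begin{theorem}\label{theorem:one_side}
Let $\mathcal{P}$ be a hereditary class. Consider Problem~1 with the doctors'
orders in $\mathcal{P}$ and arbitrary partial orders for the hospitals. If
$\mathcal{P}$ contains only interval orders, then a smallest feasible subset of
$H$ can be found in polynomial time. Otherwise, the problem is NP-complete.
\end{theorem}
\begin{proof}
In the first case, $S$ is optimal by Lemmas~\ref{lemma:upper}
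and~\ref{lemma:lower}. In the second case, $\mathcal{P}$ contains
$\mathbf{2}+\mathbf{2}$ and the one-element order, so
Lemma~\ref{lemma:two_plus_two} applies.
\end{proof}

\section{Deleting Agents on Both Sides: Algorithms}
\label{section:algorithm}

Throughout this section all preferences are interval orders, and $\opt$ is the
minimum size of a feasible subset of $V$. We add deletion variables to the
linear description of super-stable matchings by Hu and Garg~\cite{HuG}, and we
use the interval rounding of Teo and Sethuraman~\cite{TeoS98}. With deletion
variables, the two ends of an edge may disagree in this rounding. Our task is
to bound the disagreement.

Write $x(F):=\sum_{e\in F}x_e$. We minimize $\sum_{v\in V}z_v$ over $x,z\ge0$
subject to
\begin{align}
z_v+x(E(v))&\le1 &&(v\in V),\label{eq:vertex}\\
x_e+z_d+x(\Up_d(e))+z_h+x(\Up_h(e))&\ge1 &&(e=(d,h)\in E).\label{eq:edge}
\end{align}
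Let $(x,z)$ be an optimal solution and $\zeta$ its value. The characteristic
vectors of a feasible set $X$ and of a super-stable matching in $G-X$ satisfy
these constraints. Thus $\zeta\le\opt$.

For $e\in E(v)$, let $a_v(e)$ be $z_v$ plus the sum of $x_f$ over the edges $f$
that precede $e$ in the canonical ordering of $v$. Then
$a_v(e)\ge z_v+x(\Up_v(e))$. For $e=(d,h)$, put
\[
s_e:=a_d(e)+a_h(e)+x_e-1,\qquad r_e:=\min\{x_e,s_e\}.
\]
By \eqref{eq:edge}, both numbers are non-negative.

\begin{lemma}\label{lemma:slack}
$\sum_{e\in E}r_e\le\sqrt{m\zeta/2}$.
\end{lemma}
\begin{proof}
Let $y_v:=x(E(v))$. The intervals $[a_v(e),a_v(e)+x_e)$ with $e\in E(v)$
partition $[z_v,z_v+y_v)$. Therefore
\begin{align*}
\sum_{e\in E}x_es_e
&=\sum_{v\in V}\sum_{e\in E(v)}x_e\Bigl(a_v(e)+\frac{x_e}{2}-\frac12\Bigr)
=\sum_{v\in V}\int_{z_v}^{z_v+y_v}\Bigl(t-\frac12\Bigr)\,dt\\
&=\frac12\sum_{v\in V}y_v(2z_v+y_v-1)
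\le\frac12\sum_{v\in V}y_vz_v\le\frac{\zeta}{2},
\end{align*}
where both inequalities use \eqref{eq:vertex}. Since $r_e^2\le x_es_e$, the
Cauchy--Schwarz inequality gives the lemma.
\end{proof}

For $t\in[0,1]$, put $t_d:=t$ for each doctor $d$ and $t_h:=1-t$ for each
hospital $h$. A vertex $v$ \emph{selects} $e\in E(v)$ if
$t_v\in[a_v(e),a_v(e)+x_e)$. Let $\mu_t$ be the matching formed by the edges
selected by both ends. An edge $e$ is \emph{open} if $t_v\ge z_v+x(\Up_v(e))$
for both its ends $v$. All edges of $\mu_t$ are open. Let $X_t$ consist of
\begin{enumerate}
\item[(i)] every vertex $v$ with $t_v<z_v$;
\item[(ii)] every vertex that selects an edge outside $\mu_t$;
\item[(iii)] the doctor of every open edge outside $\mu_t$, together with her
partner in $\mu_t$, if any.
\end{enumerate}

\begin{lemma}\label{lemma:rounding}
Every set $X_t$ is feasible. If $t$ is uniformly distributed, then
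$\mathbb{E}|X_t|\le\zeta+4\sum_{e\in E}r_e$.
\end{lemma}
\begin{proof}
The vertices in (i) and (ii) are not covered by $\mu_t$, and (iii) removes
matched vertices in pairs. So each edge of $\mu_t$ has both ends or no end in
$X_t$. Let $\mu'$ be the set of edges of $\mu_t$ with no end in $X_t$.
Consider an edge $e\notin\mu'$ of $G-X_t$. It is not open, by (iii). By (i),
one of its ends $v$ then satisfies $z_v\le t_v<z_v+x(\Up_v(e))$. As $\Up_v(e)$
is an initial segment, $v$ selects an edge of $\Up_v(e)$. By (ii), this edge is
in $\mu_t$, and hence in $\mu'$. Thus $\mu'$ is super-stable in $G-X_t$.

Rule (i) contributes $\zeta$ to the expectation. The values of $t$ at which the
two ends of $e$ select $e$ form two subintervals of $[0,1]$ of length $x_e$,
shifted against each other by $s_e$. Hence $\Pr[e\in\mu_t]=x_e-r_e$, and (ii)
contributes $2\sum_e r_e$. By \eqref{eq:edge}, the edge $e=(d,h)$ is open with
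probability
\[
\max\{0,\,1-z_d-x(\Up_d(e))-z_h-x(\Up_h(e))\}\le x_e.
\]
So $e$ is open and outside $\mu_t$ with probability at most $r_e$, and (iii)
contributes at most $2\sum_e r_e$.
\end{proof}

\begin{theorem}\label{theorem:total}
If all preferences are interval orders, then a feasible set of size at most
$\opt+\sqrt{8m\cdot\opt}$ can be found in polynomial time.
\end{theorem}
\begin{proof}
The set $X_t$ changes at only $O(n+m)$ values of $t$, so we can list all these
sets and return a smallest one. By Lemmas~\ref{lemma:slack}
and~\ref{lemma:rounding}, its size is at most $\zeta+\sqrt{8m\zeta}$.
\end{proof}

\begin{corollary}\label{corollary:budgets}
If all preferences are interval orders, then Problem~2 has an
$(\alpha,\alpha)$-approximation with $\alpha=3(mn)^{1/3}$.
\end{corollary}
\begin{proof}
We may discard isolated vertices and assume $m\ge2$, so that $n\le m^2$. If a
budget is zero, apply Theorem~\ref{theorem:one_side}, exchanging the sides if
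necessary. If $q_1\ge n/\alpha$, output $D$, and if $q_2\ge n/\alpha$, output
$H$. In the remaining case, $q_1,q_2\ge1$ and a yes-instance has
$\opt\le2n/\alpha$. Theorem~\ref{theorem:total} then gives a feasible set of
size at most
\[
\frac{2n}{\alpha}+4\sqrt{\frac{mn}{\alpha}}
\le\Bigl(\frac23+\frac{4}{\sqrt3}\Bigr)(mn)^{1/3}\le\alpha.\qedhere
\]
\end{proof}

\section{Deleting Agents on Both Sides: Hardness}
\label{section:hardness}

We now show that a polynomial factor is unavoidable in
Corollary~\ref{corollary:budgets}, unless ${\rm P}={\rm NP}$. Call an instance
\emph{restricted} if every vertex has degree at most three, all hospitals
follow one strict ranking of the doctors, and each doctor's list is strict
except possibly for a tie of length two at its end. Restricted instances belong
to the model of~\cite{Kamiyama24}.

A \emph{circuit} is an acyclic digraph of AND and OR gates, some of which are
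designated as outputs. Its \emph{size} is the number of gates plus the number
of wires. A \emph{source} is a gate with no incoming wire. To evaluate the
circuit with a set $F$ of gates \emph{forced}, we make the gates in $F$ true,
make all other sources false, and evaluate the remaining gates as usual. Any
gate may be forced.

The first lemma turns forced gates into deleted doctors, and false outputs into
deleted hospitals.

\begin{lemma}\label{lemma:simulation}
Given a circuit of size $s$ with $o$ outputs and an integer $W\ge1$, we can
construct, in time polynomial in $s$ and $W$, a restricted instance with
$Wo\le n\le8(s+Wo)$ and the following properties.
\begin{description}
\item[(S1)] If forcing $F$ makes all outputs true, then some feasible $X$ has
$|X\cap D|\le|F|$ and $|X\cap H|\le6s$.
\item[(S2)] For every feasible $X$, we can force at most $|X\cap D|$ gates so
that at most $|X\cap H|/W$ outputs are false.
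\end{description}
\end{lemma}
\begin{proof}
We first reduce the degrees. Replace a gate $g$ with $a$ incoming and $b$
outgoing wires by a directed path of $\max\{a,1\}+b$ \emph{ordinary nodes} of
the same type as $g$. The incoming wires enter the first $a$ nodes, one each.
The outgoing wires leave the last $b$ nodes, one each. Node number
$\max\{a,1\}$ is the \emph{main node} of $g$. If $g$ is an output, extend the
path by $W$ more nodes, and give each of them a wire to a new node, called a
\emph{leaf}. This yields a circuit with at most $2s$ ordinary nodes and $2Wo$
other nodes. Each node has at most two incoming wires, at most two outgoing
wires, and at most three wires in all.

Create a doctor $d_w$ for each node $w$. An AND node that is not a source
\emph{owns} one hospital, which is \emph{fed} by all its predecessors. An OR
node owns one hospital for each predecessor, fed by that predecessor. In
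addition, each leaf feeds two private hospitals that have no owner. A hospital
is adjacent to the doctors of its owner and of its feeders. Hospitals rank the
doctors by a fixed topological order of the nodes, with earlier nodes
preferred. The doctor $d_w$ first lists the hospitals owned by $w$, in any
strict order, and then the hospitals fed by $w$, in a tie. The instance is
restricted. Each node accounts for between one and four agents, which gives the
bounds on $n$. Observe that
\begin{equation}\label{eq:gate}
\text{an unforced node is true if and only if it owns a hospital whose feeders
are all true.}
\end{equation}

For (S1), force the main nodes of the gates in $F$. The main node of each gate,
and all later nodes of that gate, then take the value of the gate. In
particular, only ordinary nodes can be false. Let $X$ consist of the doctors of
the forced nodes and of all hospitals adjacent to doctors of false nodes. Then
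$|X\cap H|\le6s$, and the doctors of false nodes are isolated in $G-X$. By
\eqref{eq:gate}, every unforced true node owns a hospital outside $X$. Match
its doctor to the best such hospital. This is a matching in which every
non-isolated doctor strictly prefers her partner to all her other remaining
neighbors. Hence it is super-stable.

For (S2), let $\sigma$ be super-stable in $G-X$, and force the set $Y$ of nodes
whose doctors are in $X$. We claim that if $w$ is false, then $\sigma$ does not
match $d_w$ to a hospital owned by $w$. Otherwise, take the earliest
counterexample $w$, with partner $h$. By \eqref{eq:gate}, $h$ has a false
feeder $w'$. The doctor $d_{w'}$ is not in $X$, and by the choice of $w$ she
has no partner that she prefers to $h$. Since $h$ prefers $d_{w'}$ to $d_w$,
the edge $(d_{w'},h)$ blocks $\sigma$. This proves the claim.

It follows that $X$ contains one of the two private hospitals of each false
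leaf. Indeed, if both remained, one would be unmatched and its edge would
block. Now let $F$ be the set of gates whose path or leaves meet $Y$, so that
$|F|\le|X\cap D|$. By induction in topological order, if a gate is false with
$F$ forced, then its main node and all its later nodes are false with $Y$
forced. Thus each false output gives $W$ false leaves, and (S2) follows.
\end{proof}

The second lemma supplies hard circuits.

\begin{lemma}\label{lemma:gap}
Fix an integer $c\ge4$. Given a 3CNF formula, we can construct in polynomial
time an integer $K\ge16$, at least the length of the formula, and a circuit of
size at most $K^{c+11}$ with $K^c$ outputs, such that the following hold.
\begin{description}
\item[(G1)] If the formula is satisfiable, then forcing some set of at most
$K^2$ gates makes all outputs true.
\item[(G2)] Otherwise, forcing any set $F$ makes at most $|F|$ outputs true.
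\end{description}
\end{lemma}

Its proof is deferred to Section~\ref{section:proof}.

\begin{theorem}\label{theorem:gap}
Fix $0<\gamma<1$ and $\varepsilon>0$. There is a polynomial-time reduction from
{\sc 3SAT} to restricted instances with the following properties.
\begin{itemize}
\item If the formula is satisfiable, then some feasible $X$ has
$|X\cap D|\le n^{\varepsilon}$ and $|X\cap H|\le n^{\gamma+\varepsilon}$.
\item Otherwise, every feasible $X$ with $|X\cap D|\le n^{\gamma-\varepsilon}$
has $|X\cap H|\ge n/32$.
\end{itemize}
Consequently, unless ${\rm P}={\rm NP}$, Problem~2 has no
$(n^{\xi},n^{\eta})$-approximation for any constants $\xi,\eta\ge0$ with
$\xi+\eta<1$, even on restricted instances.
\end{theorem}
\begin{proof}
Choose an integer $u\ge12/\varepsilon$ such that $c:=\lfloor\gamma u\rfloor$
satisfies $4\le c\le u-11$. Apply Lemma~\ref{lemma:simulation} to the circuit
of Lemma~\ref{lemma:gap} with $W:=K^{u-c}$. Then
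$K^u\le n\le16K^u\le K^{u+1}$.

If the formula is satisfiable, then (G1) and (S1) give a feasible set with at
most $K^2\le n^\varepsilon$ doctors and at most
$6K^{c+11}\le K^{c+12}\le n^{\gamma+\varepsilon}$ hospitals. Suppose that it is
unsatisfiable, and that $X$ is feasible with
$|X\cap D|\le n^{\gamma-\varepsilon}$. Since
$(u+1)(\gamma-\varepsilon)\le c-1$, we have $|X\cap D|\le K^{c-1}$. By (S2) and
(G2),
\[
|X\cap H|\ge W(K^c-K^{c-1})\ge K^u/2\ge n/32.
\]

For the last statement, choose rational $\gamma$ and $\varepsilon>0$ with
$\xi+2\varepsilon\le\gamma$ and $\gamma+\varepsilon+\eta<1$. Run the
approximation with $q_1:=\lfloor n^\varepsilon\rfloor$ and
$q_2:=\lfloor n^{\gamma+\varepsilon}\rfloor$. For all sufficiently long
formulas, it returns a feasible set with at most $n^{\gamma-\varepsilon}$
doctors and fewer than $n/32$ hospitals if and only if the formula is
satisfiable. These conditions can be checked in polynomial time.
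\end{proof}

If the doctors have interval orders, then Problem~2 can be solved in time
$n^{q_1+O(1)}$ by trying every set of at most $q_1$ doctors and applying
Theorem~\ref{theorem:one_side}. The exponent cannot be made independent of
$q_1$ by a fixed-parameter algorithm, unless ${\rm FPT}={\rm W[P]}$.

\begin{theorem}\label{theorem:parameterized}
Problem~2 with interval orders for the doctors is {\rm W[P]}-complete when
parameterized by $q_1$. The hardness holds for restricted instances.
\end{theorem}
\begin{proof}
For membership, guess the deleted doctors with $O(q_1\log n)$ bits and apply
Theorem~\ref{theorem:one_side}. For hardness, we use the W[P]-complete problem
of deciding whether a monotone circuit $C$ is satisfied by setting at most $k$
inputs to true, with parameter $k$ (see~\cite{FlumG06}). Take $k+1$ copies of
$C$ that share their inputs, and let $s$ be the total size. Apply
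Lemma~\ref{lemma:simulation} with $W:=6s+1$, and put $q_1:=k$ and $q_2:=6s$.
By (S1) and (S2), we obtain a yes-instance exactly when forcing at most $k$
gates can make all $k+1$ outputs true. A solution for $C$ does this.
Conversely, if $k$ forced gates do this, then in some copy only inputs are
forced, and these inputs satisfy $C$.
\end{proof}

\subsection{Proof of Lemma~\ref{lemma:gap}}
\label{section:proof}

Lemma~\ref{lemma:gap} is related to the minimum monotone satisfying assignment
problem (see~\cite{DinurS04,GuruswamiLRZ}), in which only inputs can be forced.
Three ideas in its proof come from earlier work. We encode vectors by the
expanders of Guruswami, Umans, and Vadhan~\cite{GuruswamiUV09}. Following
Marx~\cite{Marx13}, we take a conjunction over hash functions, one of which is
injective on the relevant set. Finally, we stack copies of one circuit in
layers, as was done for gap amplification in~\cite{AlekhnovichR08}.

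We begin by writing the formula additively. Use one coordinate for each
occurrence of a variable. For each variable, form the set consisting of the
zero vector and the indicator vector of its occurrences. For each clause, form
the set of $0/1$ vectors that are supported on its occurrences and whose values
satisfy at least one of its literals. Call these sets $T_1,\dots,T_p$. Over
$\mathbb{F}_2$, the formula is satisfiable if and only if
$0\in T_1+\dots+T_p$.

Let $\lambda$ be the least power of two that is at least the length of the
formula, the number of coordinates, the sum $\sum_j|T_j|$, and a sufficiently
large constant depending on $c$. By padding, $T_j\subseteq\mathbb{F}_2^\lambda$.
Put
\[
\kappa:=\lambda^c,\qquad K:=\kappa^c=\lambda^{c^2}.
\]
Let $\mathbb{F}$ and $\mathbb{K}$ be the fields with $\lambda^2\kappa$ and
$K^3$ elements, respectively. Both have characteristic two. Put
$U:=\mathbb{F}^c$, so that $|U|=K\lambda^{2c}$.

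The next lemma is a special case of the argument in~\cite{GuruswamiUV09}. We
include the short proof.

\begin{lemma}\label{lemma:expander}
There are additive maps $\varphi_y\colon\mathbb{F}_2^\lambda\to U$
$(y\in\mathbb{F})$, computable in polynomial time, with the following property.
If $A\subseteq U$ and $|A|<K$, then fewer than $K$ vectors $f$ satisfy
$\varphi_y(f)\in A$ for all $y\in\mathbb{F}$.
\end{lemma}
\begin{proof}
Take an irreducible polynomial $\Omega\in\mathbb{F}[Y]$ of degree $\lambda$. In
characteristic two, one can be found deterministically in polynomial
time~\cite{Shoup90}. Regard $f$ as a polynomial of degree less than $\lambda$,
and define
\[
f_i:=f^{\kappa^i}\bmod\Omega,\qquad
\varphi_y(f):=(f_0(y),\dots,f_{c-1}(y)).
\]
These maps are additive because $\kappa$ is a power of two.

Since $|A|<\kappa^c$, some non-zero polynomial $\Phi$ over $\mathbb{F}$ in $c$
variables, of degree less than $\kappa$ in each, vanishes on $A$. Suppose that
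$\varphi_y(f)\in A$ for all $y$. Then $\Phi(f_0,\dots,f_{c-1})$ vanishes on
$\mathbb{F}$ and has degree less than $c\kappa\lambda\le|\mathbb{F}|$, so it is
the zero polynomial. Hence, in the field $\mathbb{F}[Y]/(\Omega)$, the element
$f$ is a root of $\Phi(Z,Z^\kappa,\dots,Z^{\kappa^{c-1}})$. Distinct monomials
of $\Phi$ give distinct powers of $Z$, so this polynomial is non-zero. Its
degree is less than $K$.
\end{proof}

We next build a circuit with one output, whose sources include one
\emph{input} for each element of $U$. It \emph{accepts} $A\subseteq U$ if
forcing the inputs in $A$ makes the output true.

\begin{lemma}\label{lemma:base}
We can construct in polynomial time such a circuit $C$ of size at most $K^8$
with the following properties. If the formula is satisfiable, then $C$ accepts
a set of size at most $\lambda^{c+4}$. Otherwise, $C$ accepts no set of size
less than $K$.
\end{lemma}
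\begin{proof}
For $r\in\mathbb{K}$, let $\psi_r\colon\mathbb{F}_2^\lambda\to\mathbb{K}$ be
the additive map that evaluates a vector, regarded as a polynomial, at $r$. Two
distinct vectors have the same image for fewer than $\lambda$ values of $r$.
Write $I(z)$ for the input of $z\in U$.

For each $r$ we create the following gates, where $a\in\mathbb{K}$,
$y\in\mathbb{F}$, and $z\in U$. Let $Q^r_0(0,y,0)$ be the input $I(0)$, and let
all other gates $Q^r_0(a,y,z)$ be sources that are not inputs. For $j\in[p]$,
let
\begin{align*}
N^r_j(a,y,z)&:=\bigvee_{v\in T_j}
  Q^r_{j-1}\bigl(a+\psi_r(v),\,y,\,z+\varphi_y(v)\bigr),\\
M^r_j(a)&:=\bigwedge_{y\in\mathbb{F}}\ \bigvee_{z\in U}
  \bigl(N^r_j(a,y,z)\wedge I(z)\bigr),\\
Q^r_j(a,y,z)&:=N^r_j(a,y,z)\wedge M^r_j(a).
\end{align*}
The output is $\bigwedge_{r\in\mathbb{K}}M^r_p(0)$. The size is
$O(\lambda|\mathbb{K}|^2|\mathbb{F}||U|)=O(K^7\lambda^{3c+3})$. This is at most
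$K^8$, because $c^2\ge3c+4$ and $\lambda$ is large.

Suppose that $v_1+\dots+v_p=0$ with $v_j\in T_j$. Put $g_j:=v_1+\dots+v_j$ and
$g_0:=0$, and let
$A:=\{\varphi_y(g_j)\mid y\in\mathbb{F},\ 0\le j\le p\}$. Then
$|A|\le1+\lambda|\mathbb{F}|\le\lambda^{c+4}$. By induction on $j\ge1$, the
gates $M^r_j(\psi_r(g_j))$ and $Q^r_j(\psi_r(g_j),y,\varphi_y(g_j))$ are true
for all $r$ and $y$. As $g_p=0$, the circuit accepts $A$.

Conversely, suppose that $C$ accepts a set $A$ with $|A|<K$. Define
\[
L:=\{0\}\cup\{f\in\mathbb{F}_2^\lambda\mid\varphi_y(f)\in A
\text{ for all }y\},\qquad
L':=\{0\}\cup\bigcup_{j\in[p]}(L+T_j).
\]
By Lemma~\ref{lemma:expander}, $|L|\le K$, and so $|L'|\le2\lambda K$. Fewer
than $2\lambda^3K^2\le|\mathbb{K}|$ values of $r$ cause a collision in $L'$. Fix
$r$ such that $\psi_r$ is injective on $L'$.

Let $\Sigma_j:=T_1+\dots+T_j$ and $\Sigma_0:=\{0\}$. We claim that if
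$Q^r_j(a,y,z)$ is true, then $(a,z)=(\psi_r(g),\varphi_y(g))$ for some
$g\in\Sigma_j\cap L$. This is clear for $j=0$. Assume it for $j-1$. By
additivity,
\begin{equation}\label{eq:explain}
\text{if $N^r_j(a,y,z)$ is true, then $(a,z)=(\psi_r(g),\varphi_y(g))$ for some
$g\in\Sigma_j\cap L'$.}
\end{equation}
By injectivity, $a$ alone determines $g$. If $M^r_j(a)$ is also true, then
applying \eqref{eq:explain} for each $y'\in\mathbb{F}$ shows that this same
vector $g$ satisfies $\varphi_{y'}(g)\in A$ for all $y'$. Hence $g\in L$, which
proves the claim for $j$.

Finally, $M^r_p(0)$ is true, so \eqref{eq:explain} gives $g\in\Sigma_p\cap L'$
with $\psi_r(g)=0$. Since $0\in L'$, injectivity yields $g=0$. Thus the formula
is satisfiable.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lemma:gap}]
We use layers $0,1,\dots,c$, where the gates of layer $i$ are indexed by
$U^{c-i}\times[K]^i$. The gates of layer $0$ are sources. For $i\ge1$,
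$x\in U^{c-i}$, $k\in[K]$, and $b\in[K]^{i-1}$, the gate $(x,k,b)$ of layer $i$
is the output of its own copy of $C$. In this copy, each input $z\in U$ is
replaced by the gate $(x,z,b)$ of layer $i-1$, which we do not count as part of
the copy. The outputs of the whole circuit are the $K^c$ gates of layer $c$.
Each layer has at most $|U|^c=K^{c+2}$ gates, so the size is at most
$(c+1)K^{c+10}\le K^{c+11}$.

If the formula is satisfiable, then $C$ accepts a set $A$ with
$|A|\le\lambda^{c+4}$. Force the gates of layer $0$ indexed by the Cartesian
power $A^c$. There are at most $\lambda^{c^2+4c}\le K^2$ of them. By induction,
all gates of layer $i$ indexed by $A^{c-i}\times[K]^i$ are true. For $i=c$,
this is (G1).

Suppose that the formula is unsatisfiable, and force any set $F$. Let $\tau_i$
be the number of true gates in layer $i$. Let $\nu_0$ be the number of forced
gates in layer $0$, and for $i\ge1$ let $\nu_i$ be the number of forced gates in
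the copies of $C$ that compute layer $i$. Then $\tau_0=\nu_0$. Consider a true
gate $(x,k,b)$ of layer $i$ whose copy contains no forced gate. By
Lemma~\ref{lemma:base}, at least $K$ of the gates $(x,z,b)$ in layer $i-1$ are
true. At most $\tau_{i-1}/K$ pairs $(x,b)$ have this property, and each pair
accounts for $K$ gates of layer $i$. Hence $\tau_i\le\tau_{i-1}+\nu_i$.
Summing over $i$ gives $\tau_c\le|F|$, which is (G2).
\end{proof}

\end{document}
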